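# Tight Computation Requirements for Event-triggered Model Predictive Control of Swarms and Networks with Matched Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one computer runs model predictive control (MPC) for $M_\mathrm{s}$ systems, its size is set by the number $M_\mathrm{c}$ of systems it must serve in one time step. For independent systems and small disturbances, $M_\mathrm{c}=1$ is enough. We determine the requirement for interconnected systems whose couplings enter through the inputs and are measured, but are not known far in advance. Consider a swarm in $d\ge2$ dimensions with bounded speed, bounded interaction range and a minimum distance. For locally controllable nonlinear systems, we give an event-triggered MPC that guarantees constraint satisfaction and local input-to-state stability with $M_\mathrm{c}=O(M_\mathrm{s}^{1-1/d})$. For controllable linear systems that are not Lyapunov stable, and almost every coupling matrix, this order is necessary. For the same systems, every schedule fixed in advance needs $M_\mathrm{c}=\Omega(M_\mathrm{s})$. Event-triggering thus lowers the worst-case load by a polynomial factor. On a fixed coupling graph without preview, the smallest $M_\mathrm{c}$ that suffices for the whole system class is exactly the directed pathwidth plus one.

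## I. INTRODUCTION

Model predictive control (MPC) often runs on a central computer shared by many systems. This computer must be sized for its peak load. Most event-triggered MPC schemes lower only the average load, because all systems may request a new plan at the same moment.

Gräfe and Trimpe [1] therefore impose a hard constraint. In each time step, only $M_\mathrm{c}$ of the $M_\mathrm{s}$ systems receive a new plan, and the others execute their stored one. We call $M_\mathrm{c}$ the number of *slots*. By serving the largest prediction errors, they stabilize independent nonlinear systems with any $M_\mathrm{c}\ge1$, provided the disturbances are small enough.

Two points remain open. First, [1] leaves interconnected systems to future work. Second, round-robin also satisfies the error bound of [1], so that bound does not show that an event-trigger (ET) saves hardware over a fixed schedule. This leads to our question: *How many slots do interconnected systems need, and does an ET need fewer than a schedule fixed in advance?*

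Earlier work does not settle this. The methods of [2], [3] limit the peak load for undisturbed linear systems coupled through constraints. Multiplexed MPC [4] updates the inputs of a known linear plant in turn, using predictions of the whole plant. The schedulers of [5], [6] treat independent dynamics. The protocol analysis of [7] covers coupled dynamics, but its bound on the transmission interval shrinks as the network grows.

We answer the question for *matched* couplings, which enter through the input, when they are measured but not known far in advance.

1. For swarms of locally controllable nonlinear systems in $\mathbb R^d$, $d\ge 2$, with bounded speed, range and density, $O(M_\mathrm{s}^{1-1/d})$ slots give local stability and constraint satisfaction (Theorem 1). The coupling may be arbitrarily strong, and each optimization involves one system.
2. For controllable linear systems that are not Lyapunov stable, and almost every coupling matrix, every controller needs $\Omega(M_\mathrm{s}^{1-1/d})$ slots. Every fixed schedule needs $\Omega(M_\mathrm{s})$. This holds for arbitrarily weak coupling and any finite preview (Theorem 2).
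3. On a fixed graph without preview, the worst case over the system class needs exactly the directed pathwidth plus one (Theorem 3).

We treat errors as a contamination that must be cleared from a graph. This view comes from graph searching [8]–[12], and width parameters also govern the budget for curing epidemics [13]. For resting points, the exponent $1-1/d$ is that of geometric separators [14], [15]. Our setting has two further difficulties. The graph moves in reaction to the trigger, and a stored plan can cancel an error without using a slot.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $\|x\|_\infty=\max_i\|x_i\|$ for a stacked state. The symbol $a(k|t)$ is the value planned at time $t$ for time $t+k$. Asymptotic statements refer to $M_\mathrm{s}\to\infty$ with all other parameters fixed.

## II. PROBLEM SETTING

The systems $i\in\mathcal V=\{1,\dots,M_\mathrm{s}\}$ obey

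$$x_i(t+1)=f_i\big(x_i(t),\,u_i(t)+h_i(x(t),\theta(t))\big)+w_i(t),\qquad \|w_i(t)\|\le\hat w. \tag{1}$$

The constraints are $x_i\in\mathcal X\subseteq\mathbb R^n$ and $u_i\in\mathcal U\subseteq\mathbb R^m$. Both sets are closed and convex, with the origin in their interior. The exogenous signal $\theta$ determines a set $\mathcal N_i(t)\ni i$ of systems on whose states the coupling $h_i$ depends. We study two cases.

*Swarm.* The signal $\theta(t)$ contains reference positions $p_i(t)\in\mathbb R^d$, $d\ge2$, and $x_i$ is a tracking error. For constants $v>0$ and $r\ge r_{\min}>0$, every motion with

$$\|p_i(t+1)-p_i(t)\|\le v,\qquad \|p_i(t)-p_j(t)\|\ge r_{\min}\quad(i\neq j)$$

is admissible, and $\mathcal N_i(t)=\{j:\|p_i(t)-p_j(t)\|\le r\}$.

*Fixed graph.* The sets $\mathcal N_i$ are constant and define a directed graph $G$. The signal $\theta$ varies the couplings and takes arbitrary values in a given set.

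At time $t$, the computer knows $x$ up to time $t$ and $\theta$ up to time $t+H$, where $H\ge0$ is the *preview*. It selects a set $\mathcal S(t)$ of at most $M_\mathrm{c}\le M_\mathrm{s}$ systems and gives them arbitrary new input sequences. As in [1], the other systems keep theirs:

$$u_i(k|t)=u_i(k+1|t-1)\quad\text{for } i\notin\mathcal S(t). \tag{2}$$

Each system applies $u_i(t)=u_i(0|t)$, and the initial plans are zero. A *controller* is any deterministic rule for these choices. It is *time-triggered* if the sequence $\mathcal S(\cdot)$ is fixed in advance. That sequence need not be periodic, and the plans may still use all available information.

**Definition 1.** A controller *stabilizes* (1) with gain $\Gamma$, settling time $t_\mathrm{s}$ and radius $\delta>0$ if the following holds for all admissible $\theta$ and $w$. Whenever $\Gamma(\|x(0)\|_\infty+\hat w)\le\delta$, the constraints are always satisfied and

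$$\|x(t)\|_\infty\le\begin{cases}\Gamma(\|x(0)\|_\infty+\hat w),&t<t_\mathrm{s},\\ \Gamma\hat w,&t\ge t_\mathrm{s}.\end{cases} \tag{3}$$

It *fails* if, for every $\hat w>0$, some admissible $\theta$ and $w$ make the state unbounded from $x(0)=0$.

**Remark 1.** Estimate (3) implies local input-to-state stability [16], and failure excludes it. Our results therefore also hold for that notion.

Section III explains which systems to select, and Section IV which inputs to send. Section V proves the lower bounds.

## III. EVENT-TRIGGER FOR INTERCONNECTED SYSTEMS

Let $N$ be the MPC horizon. *Round* $k$ consists of the steps $kN,\dots,kN+N-1$ and ends at time $kN+N$. Our triggers keep $\mathcal S$ constant during a round. The MPC will shield a selected system from its neighbors and remove its error by the end of the round. Meanwhile, the error can escape to unselected neighbors. The next definition describes its possible routes.

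**Definition 2.** A *chain* is a sequence of systems $j(t_0),\dots,j(t_1)$ with $j(t)\in\mathcal N_{j(t+1)}(t)$, and with $j(t)=j(t+1)$ whenever $j(t+1)\in\mathcal S(t)$. It is *caught* in round $k$ if $j(kN+N)\in\mathcal S(kN)$. Consecutive rounds form a *sweep* if every chain from their start to their end is caught in one of them.

**Swarms.** A boundary between served and unserved regions is hard to guard, because the swarm can crowd onto it. Instead, we split the swarm into two parts whose overlap is too wide for any chain to cross in time. The split is a variant of known separator arguments [14], [15]. Put $\beta=1/(4d)$.

**Lemma 1.** Let $\mathcal I$ consist of $M\ge4^d$ points of $\mathbb R^d$ with mutual distances at least $r_{\min}$. Let $D=r_{\min}M^{1/d}/(4\sqrt d)$ and $0<s\le D$. Then $\mathcal I=\mathcal I_1\cup\mathcal I_2$, where

1. both parts have between $\beta M$ and $(1-\beta)M$ points,
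2. $|\mathcal I_1\cap\mathcal I_2|\le2sM/D$,
3. every subset of diameter less than $s$ lies in one of the parts.

*Proof.* On each axis, take the interval from the $\lceil\beta M\rceil$-th smallest to the $\lceil\beta M\rceil$-th largest coordinate. The product of these intervals misses fewer than $2d\beta M=M/2$ points. Let $[b_1,b_2]$ be the longest interval. Open cubes of side $r_{\min}/\sqrt d$ centered at the points are disjoint. Comparing volumes gives

$$b_2-b_1\ge\frac{r_{\min}}{\sqrt d}\big((M/2)^{1/d}-1\big)\ge D.$$

Hence $[b_1,b_2]$ contains $\lfloor D/s\rfloor\ge D/(2s)$ disjoint open intervals of length $s$. One of them, $(b,b+s)$, contains the coordinates of at most $2sM/D$ points. Let $\mathcal I_1$ be the points with coordinate below $b+s$, and $\mathcal I_2$ those with coordinate above $b$. Properties 2 and 3 follow.

At least $\beta M$ points have coordinate at most $b_1$, and they lie only in $\mathcal I_1$. At least $\beta M$ have coordinate at least $b_2$, and they lie only in $\mathcal I_2$. This gives property 1. ∎

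The ET repeats SWEEP($\mathcal V$) forever, using the following recursion.

> **SWEEP($\mathcal I$)**, with $M=|\mathcal I|$.
> If $M\le M_\mathrm{c}$, select $\mathcal I$ for one round.
> Otherwise, apply Lemma 1 to the current positions of $\mathcal I$ with $s=8dN(r+2v)M/M_\mathrm{c}$. Run SWEEP($\mathcal I_1$), and then SWEEP($\mathcal I_2$).

Each call uses the positions at the time it starts. The ET thus reacts to the motion of the swarm and needs no preview.

**Theoretical analysis.** We show that the overlaps at most double the total work.

**Lemma 2.** Suppose

$$M_\mathrm{c}\ge C M_\mathrm{s}^{1-1/d},\qquad C=1024\,d^{5/2}N\,\frac{r+2v}{r_{\min}}. \tag{4}$$

For every admissible motion, SWEEP($\mathcal V$) is well defined and produces a sweep of fewer than $8dM_\mathrm{s}/M_\mathrm{c}$ rounds.

*Proof.* **Step 1: The splits exist.** Consider a call with $M>M_\mathrm{c}$, and put $\eta=\sqrt{M/M_\mathrm{s}}\le1$. From $M>CM^{1-1/d}$ we get $M>4^d$. Since $d\ge2$,

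$$\frac{2s}{D}=\frac{64d^{3/2}N(r+2v)M^{1-1/d}}{r_{\min}M_\mathrm{c}}\le\frac1{16d}\Big(\frac M{M_\mathrm{s}}\Big)^{1-1/d}\le\frac{\beta\eta}4.$$

Thus Lemma 1 applies.

**Step 2: Duration.** Let $W(\mathcal I)$ be the sum of the sizes of the sets selected in the rounds of SWEEP($\mathcal I$). We show $W(\mathcal I)\le M(1+\sqrt{M/M_\mathrm{s}})$ by induction on $M$. This is clear for $M\le M_\mathrm{c}$. Otherwise, both parts satisfy $\sqrt{|\mathcal I_l|/M_\mathrm{s}}\le(1-\beta/2)\eta$, so

$$W(\mathcal I)\le M\Big(1+\frac{\beta\eta}4\Big)\Big(1+\eta-\frac{\beta\eta}2\Big)\le M(1+\eta).$$

If $M>M_\mathrm{c}$, every selected set was split off a set larger than $M_\mathrm{c}$. It therefore has more than $\beta M_\mathrm{c}$ members. The call lasts fewer than $2M/(\beta M_\mathrm{c})=8dM/M_\mathrm{c}$ rounds.

**Step 3: Chains are caught.** We show by induction that SWEEP($\mathcal I$) catches every chain that stays in $\mathcal I$ from the start $t_0$ of the call to its end. This is clear for $M\le M_\mathrm{c}$.

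Let $M>M_\mathrm{c}$. The point $p_{j(t)}(t)$ moves by at most $r+v$ per step. For times $t\le t'$ of the call, Step 2 gives

$$\begin{aligned}\|p_{j(t)}(t_0)-p_{j(t')}(t_0)\|&\le v(t-t_0)+(r+v)(t'-t)+v(t'-t_0)\\&\le(r+2v)(t'-t_0)<s.\end{aligned}$$

By Lemma 1, the chain stays entirely in $\mathcal I_1$ or entirely in $\mathcal I_2$. The corresponding call catches it. ∎

**Fixed graphs.** For $\mathcal C\subseteq\mathcal V$, let $\partial\mathcal C=\{i\in\mathcal C:\mathcal N_i\not\subseteq\mathcal C\}$. Define

$$\mathrm{pw}(G)=\min_{i_1,\dots,i_{M_\mathrm{s}}}\ \max_l\ |\partial\{i_1,\dots,i_l\}|,$$

with the minimum over all orderings of $\mathcal V$. This is the directed pathwidth [11]. For symmetric graphs, it is the usual pathwidth. The next schedule is the standard search strategy along such an ordering [8], [12].

**Lemma 3.** With $\mathrm{pw}(G)+1$ slots, there is a fixed sweep of $M_\mathrm{s}$ rounds.

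*Proof.* Take an optimal ordering and put $\mathcal C_l=\{i_1,\dots,i_l\}$. In the $l$-th round, select $\partial\mathcal C_{l-1}\cup\{i_l\}$. A chain that starts this round outside $\mathcal C_{l-1}$ cannot enter that set, because it would have to move onto a selected system. If it ends the round at $i_l$, it is caught. By induction, a chain not yet caught is outside $\mathcal C_l$ after $l$ rounds. This is impossible for $l=M_\mathrm{s}$. ∎

## IV. ROBUST MODEL PREDICTIVE CONTROL

Fix $Q,R\succ0$ and a tightening factor $\epsilon\in(0,1)$. At the start $t$ of a round, the computer solves a standard problem with a terminal equality constraint [17] for each selected system:

$$\begin{aligned}\min_{\bar u_i(\cdot|t)}\ &\sum_{k=0}^{N-1}\|\bar x_i(k|t)\|_Q^2+\|\bar u_i(k|t)\|_R^2\\ \text{s.t. }\ &\bar x_i(k+1|t)=f_i(\bar x_i(k|t),\bar u_i(k|t)),\quad \bar x_i(0|t)=x_i(t),\\ &\bar x_i(k|t)\in\mathcal X,\quad \bar u_i(k|t)\in(1-\epsilon)\mathcal U,\quad \bar x_i(N|t)=0.\end{aligned} \tag{5}$$

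In each step of the round, it sends the input

$$u_i(t+k)=\bar u_i(k|t)-h_i(x(t+k),\theta(t+k)), \tag{6}$$

followed by zeros. Unselected systems therefore apply $u_i=0$.

**Assumptions.** The constants below are common to all systems. None of $L$, $\gamma$ and $\kappa$ needs to be small.

**Assumption 1.** We have $f_i(0,0)=0$ and $\|f_i(x,u)-f_i(x',u')\|\le L(\|x-x'\|+\|u-u'\|)$ on $\mathcal X\times\mathcal U$. Moreover, $\|h_i(x,\theta(t))\|\le\gamma\max_{j\in\mathcal N_i(t)}\|x_j\|$.

**Assumption 2** (Local controllability). There are $\delta\in(0,\infty]$ and $\kappa>0$ such that $\mathcal X$ and $\epsilon\mathcal U$ contain the balls around the origin of radius $\delta$ and $\gamma\delta$, respectively. For $\|x_i(t)\|\le\delta$, problem (5) has a solution with cost at most $\kappa^2\lambda_{\min}(R)\|x_i(t)\|^2$.

The cost bound implies $\|\bar u_i(k|t)\|\le\kappa\|x_i(t)\|$. Suppose $N\ge n$ and the $f_i$ come from a finite set of $C^1$ functions with controllable linearizations at the origin. Then Assumption 2 holds for small $\delta$ by the implicit function theorem. For unconstrained controllable linear systems, it holds with $\delta=\infty$.

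**Theoretical analysis.** Put $\Lambda=\max\{2,\,L(1+\kappa),\,L(1+\gamma)\}$.

**Lemma 4.** Let Assumptions 1 and 2 hold, and let the rounds be grouped into consecutive sweeps of at most $T$ rounds each. Then the MPC stabilizes (1) with $\Gamma=\Lambda^{2NT}$, $t_\mathrm{s}=NT$ and radius $\delta$. Along these trajectories, (5) is always feasible.

*Proof.* We prove (3) by induction on $t$. Suppose it holds before time $t$, so that all earlier states have norm at most $\delta$. Then all earlier problems (5) are feasible and $\pm h_i\in\epsilon\mathcal U$. By convexity, both $u_i$ and $u_i+h_i$ lie in $\mathcal U$.

**Step 1: Growth.** For a step $t'$ of round $k$, define

$$z_i(t')=\hat w+\begin{cases}\max\{\|x_i(t')\|,\|x_i(kN)\|\},&i\in\mathcal S(t'),\\ \|x_i(t')\|,&i\notin\mathcal S(t').\end{cases}$$

The two cases agree at the start of a round. Let $t'<t$. An unselected system has effective input $h_i$, so

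$$z_i(t'+1)\le L(1+\gamma)\max_{j\in\mathcal N_i(t')}\|x_j(t')\|+2\hat w\le\Lambda\max_{j\in\mathcal N_i(t')}z_j(t').$$

A selected system has effective input $\bar u_i$, so $\|x_i(t'+1)\|\le L\|x_i(t')\|+L\kappa\|x_i(kN)\|+\hat w$. Hence $z_i(t'+1)\le\Lambda z_i(t')$.

**Step 2: Reset.** For a system selected in round $k$, the distance $e$ between its real and predicted state starts at zero and satisfies $e(t'+1)\le Le(t')+\hat w$. The prediction ends at the origin. If $kN+N\le t$, it follows that

$$z_i(kN+N)\le\Big(1+\sum_{l=0}^{N-1}\Lambda^l\Big)\hat w\le\Lambda^N\hat w.$$

**Step 3: Tracing back.** Fix $i$ and follow the maximizing indices of Step 1 backwards from time $t$. This yields a chain on $[0,t]$ that ends in $i$, along which $z$ grows by at most a factor $\Lambda$ per step.

*Case 1: No sweep is complete at time $t$.* Then $t<NT$ and $z_i(t)\le\Lambda^{NT}(\|x(0)\|_\infty+\hat w)$.

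*Case 2: Some sweep is complete.* The last such sweep catches the chain in a round $k$ with $t-kN\le2NT$. Step 2 gives $z_i(t)\le\Lambda^{t-kN}\hat w\le\Gamma\hat w$.

In both cases (3) holds at time $t$, and so $x_i(t)\in\mathcal X$. ∎

Lemmas 2 and 4 give the first main result.

**Theorem 1.** Consider a swarm satisfying Assumptions 1 and 2, and let $M_\mathrm{c}$ satisfy (4). Then SWEEP and the MPC (5), (6) stabilize it without preview, with radius $\delta$ and

$$\Gamma=\Lambda^{16dNM_\mathrm{s}/M_\mathrm{c}},\qquad t_\mathrm{s}=8dNM_\mathrm{s}/M_\mathrm{c}.$$

**Remark 2.** For any fixed ratio $M_\mathrm{c}/M_\mathrm{s}>0$, condition (4) holds for all large swarms. The tolerated disturbances and initial states then do not depend on the swarm size.

**Remark 3.** In general, $\log\Gamma$ must grow linearly in $M_\mathrm{s}/M_\mathrm{c}$, even without coupling. Take linear systems whose matrix $A$ has spectral radius $\rho>1$, and put $P=\lceil M_\mathrm{s}/M_\mathrm{c}\rceil$. Some system is not selected at times $1,\dots,P-1$. Choose each $w_i(0)$ along a top singular direction of $A^{P-1}$, with the sign that is worse for the stored plan. Then $\|x(P)\|_\infty\ge\rho^{P-1}\hat w$.

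## V. NECESSARY COMPUTATION RESOURCES

We now drop the state and input constraints, which only helps the controller. We construct $\theta$ and $w$ step by step, as an adversary who watches the controller. Since the controller is deterministic, this produces fixed signals on which it fails.

**Swarms.** Consider

$$x_i(t+1)=Ax_i(t)+B\Big(u_i(t)+K\sum_{j\in\mathcal N_i(t)\setminus\{i\}}x_j(t)\Big)+w_i(t). \tag{7}$$

The matrices are known and constant, and $\theta$ consists only of the positions. The minimum distance bounds $|\mathcal N_i(t)|$, so Assumption 1 holds with $\gamma$ independent of $M_\mathrm{s}$.

**Assumption 3.** The sequence $g_k=\operatorname{tr}(KA^kB)$ is unbounded.

Scaling $K$ by a nonzero factor does not affect this assumption. The matrices $K$ that violate it form a linear subspace. If $(A,B)$ is controllable and $\sup_k\|A^k\|=\infty$, this subspace is proper. Otherwise $A^kB$, and hence $A^k$, would be bounded.

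Call an integer $q>H$ *good* if $KA^{q-1}B$ has an eigenvalue $\lambda$ with $|\lambda|\ge4$. From some point on, any $n$ consecutive integers include a good one. Indeed, by the Cayley–Hamilton theorem, the vectors $(g_k,\dots,g_{k+n-1})$ form an orbit of a companion matrix. By the Jordan form, an unbounded linear orbit tends to infinity in norm. Finally, $|g_{q-1}|\ge4m$ forces an eigenvalue of modulus at least 4.

For good $q$, take a left eigenvector $\psi$ for $\lambda$ and put $\phi=\psi K$. This possibly complex row vector satisfies

$$\phi A^{q-1}BK=\lambda\phi,\qquad \phi A^H\ne0. \tag{8}$$

The second statement follows from $\phi A^{q-1}B=\lambda\psi\neq0$ and $H\le q-1$.

**Motions.** Put $\tau=\lceil r/v\rceil$. The systems rest on distinct sites of the lattice $4r\mathbb Z^d$ and move at speed $r/\tau\le v$. We use two maneuvers along a lattice edge, each lasting $6\tau$ steps.

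- *Swap.* Two systems step aside by $r$ in opposite directions, pass each other, and step onto each other's site.
- *Visit of $j$ by $i$ at time $t$.* System $i$ approaches $j$, is at distance $r+r/\tau$ at times $t\pm1$, and returns. At time $t$, it either stays at that distance or makes *contact* at distance $r$.

Maneuvers on disjoint edges may run simultaneously, and a system may be visited from two opposite sides. In all these cases, the only neighbors are the pairs in contact, and all distances are at least $r$.

Every permutation of a grid with $\ell^d$ sites is a product of at most $(2d-1)\ell$ layers of swaps on disjoint edges. This follows from the routing bounds $\mathrm{rt}(P_\ell)\le\ell$ for the path and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ in [18]. The grid can thus be rearranged arbitrarily in $6\tau(2d-1)\ell$ steps.

**Theoretical analysis.** Fix a good $q$. Contacts will occur only at times $kq$, $k\ge1$. They must be announced at time $t_k=kq-H$. Let $\mathcal T_k=\{t_k,\dots,t_{k+1}-1\}$, which contains $kq$.

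Let $y_i(k)$ be the value that $\phi x_i(kq)$ would take if system $i$ received no new plan and no disturbance from time $t_k$ on. The adversary knows $y_i(k)$ before making the announcement. Call $i$ *hot at stage $k$* if $|y_i(k)|\ge2^ky_0$, with $y_0$ chosen next.

By (8), there is a $\bar w$ with $\|\bar w\|\le\hat w$ and $y_0:=|\phi A^H\bar w|/2>0$. Choosing the signs in $w_i(t_1-1)=\pm\bar w$ makes all systems hot at stage 1. All other disturbances are zero. The controller fails if, at every stage $k$, some hot system is not selected during $\mathcal T_k$.

**Lemma 5.** Let $j$ be hot at stage $k$. Let $i$ visit $j$ at time $kq$ and have no other contact at that time. The adversary can decide on this contact at time $t_k$ so that $i$ is hot at stage $k+1$, unless $i$ or $j$ is selected during $\mathcal T_k$.

*Proof.* Let $\sigma\in\{0,1\}$ indicate contact. If neither system is selected, (7) and (8) give

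$$y_i(k+1)=\alpha+\sigma\,\phi A^{q-1}BKx_j(kq)=\alpha+\sigma\lambda y_j(k).$$

Here $\alpha$ depends only on $x_i(t_k)$ and the plan stored before $t_k$. The two possible values are known and differ by at least $4|y_j(k)|$. One of them has modulus at least $2|y_j(k)|$. ∎

**Theorem 2.** Consider the swarm (7) under Assumption 3, with any finite preview $H$. There is a $c>0$ such that, for all sufficiently large $M_\mathrm{s}$:

(a) every controller with $M_\mathrm{c}\le M_\mathrm{s}^{1-1/d}/(150\,d\,\lceil r/v\rceil)$ fails;

(b) every time-triggered controller with $M_\mathrm{c}\le cM_\mathrm{s}$ fails.

*Proof of (a).* Let $\ell$ be the largest multiple of 3 with $\ell^d\le M_\mathrm{s}$. Fill a grid of $\ell^d$ sites and park the other systems elsewhere. Divide the rows into $M=\ell^d/3$ triples of consecutive sites.

Let $q$ be the smallest good integer with $q\ge12d\ell\tau$. For large $M_\mathrm{s}$, we have $q\le12d\ell\tau+n$, so

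$$\frac M{4q}=(1-o(1))\frac{M_\mathrm{s}^{1-1/d}}{144\,d\tau}.$$

Thus $qM_\mathrm{c}\le M/4$ for large $M_\mathrm{s}$.

At time $kq$, the center of each triple is visited by the two outer systems. We keep at least $M/2$ of these centers hot at stage $k$. This holds for $k=1$.

Suppose it holds for $k$. At time $t_k$, the adversary applies Lemma 5 to the visitors of the hot centers. There are at least $M$ such visitors, and it chooses $M$ of them as the next centers. It routes them to the middle sites between times $kq+3\tau$ and $(k+1)q-3\tau$. This is possible because $q-6\tau\ge6\tau(2d-1)\ell$. These decisions affect positions only from time $kq$ on, so they respect the preview.

At most $qM_\mathrm{c}\le M/4$ systems are selected during $\mathcal T_k$, and each takes part in at most two visits. Hence at least $M/2$ of the new centers are hot. Also, some hot center of stage $k$ is not selected during $\mathcal T_k$. The controller fails. ∎

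*Proof of (b).* Let $q$ be the smallest good integer with $q\ge24\tau$. Put $c=1/(5q)$ and $\ell=\lfloor\sqrt{M_\mathrm{s}/2}\rfloor$. For large $M_\mathrm{s}$, we have $2qM_\mathrm{c}\le\ell^2-\ell$.

Fill two adjacent $\ell\times\ell$ squares in a lattice plane and park the other systems. The two facing columns form a cycle of $2\ell$ sites, running up one column and down the other.

Choose systems $j_1,j_2,\dots$ in runs of length $\ell$, taken alternately from the two squares. The members of a run must be distinct, and $j_k$ must not be selected during $\mathcal T_{k-1}\cup\mathcal T_k$, where $\mathcal T_0=\emptyset$. The schedule is known in advance, and these conditions exclude at most $2qM_\mathrm{c}+\ell-1<\ell^2$ candidates. So the choice is possible.

Place $j_k$ on the $k$-th site of the cycle, counted modulo $2\ell$. Let $j_{k+1}$ visit $j_k$ at time $kq$. Between two of its runs, a square is free of visits for $\ell q-6\tau\ge18\ell\tau$ steps. This suffices to rearrange it for its next run.

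By Lemma 5, every $j_k$ is hot at stage $k$. It is not selected during $\mathcal T_k$, so the controller fails. ∎

Selecting all systems is a sweep of one round. Together with Lemma 4 and Theorems 1 and 2, this gives the complete scaling law.

**Corollary 1.** Let $(A,B)$ be controllable with $\sup_k\|A^k\|=\infty$. For all $K$ outside a proper subspace and every finite preview, the least number of slots that stabilizes the swarm (7) is

$$\Theta\big(M_\mathrm{s}^{1-1/d}\big)\ \text{ with event-triggering},\qquad \Theta(M_\mathrm{s})\ \text{ with time-triggering}.$$

**Fixed graphs.** A controller may let errors return to systems that it has already cleared. The next lemma handles this. Its proof is the uncrossing argument of Bienstock and Seymour [9]; see [10], [11] for directed graphs.

**Lemma 6.** Suppose a finite sequence of sets $\mathcal C_l$ starts at $\emptyset$, ends at $\mathcal V$, and satisfies $|\partial\mathcal C_l|+|\mathcal C_{l+1}\setminus\mathcal C_l|\le M_\mathrm{c}$. Then $\mathrm{pw}(G)\le M_\mathrm{c}-1$.

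*Proof.* Repeatedly delete any set that contains its successor. This preserves the hypothesis. Next, insert sets between $\mathcal C_l$ and $\mathcal C_{l+1}$ by adding all but one of the new elements to $\mathcal C_l$, one at a time. Adding an element enlarges the boundary by at most one. We obtain a sequence from $\emptyset$ to $\mathcal V$ with at most one new element per step and all boundaries of size at most $M_\mathrm{c}-1$.

Among all such sequences of this length, minimize first $\sum_l|\partial\mathcal C_l|$ and then $\sum_l|\mathcal C_l|$. The function $|\partial\mathcal C|=|\mathcal C|-\sum_i\mathbf 1[\mathcal N_i\subseteq\mathcal C]$ is submodular. We have $|\partial(\mathcal C_{l-1}\cup\mathcal C_l)|\ge|\partial\mathcal C_l|$, since otherwise the union could replace $\mathcal C_l$. Hence $|\partial(\mathcal C_{l-1}\cap\mathcal C_l)|\le|\partial\mathcal C_{l-1}|$.

The intersection can therefore replace $\mathcal C_{l-1}$, and minimality forces $\mathcal C_{l-1}\subseteq\mathcal C_l$. The sets are thus the prefixes of an ordering. ∎

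**Theorem 3.** Let $G$ be a directed graph on $M_\mathrm{s}\ge2$ vertices, and let $H=0$.

(a) If $M_\mathrm{c}\ge\mathrm{pw}(G)+1$, a periodic schedule with the MPC (5), (6) stabilizes every system on $G$ that satisfies Assumptions 1 and 2.

(b) If $M_\mathrm{c}\le\mathrm{pw}(G)$, there is such a system, with $n=N=M_\mathrm{s}+1$, for which every controller fails.

(c) Consider the scalar systems $x_i(t+1)=ax_i+u_i+\mu\sum_{j\in\mathcal N_i}\theta_{ij}(t)x_j+w_i$ with $a>1$, $\mu>0$ and $\theta_{ij}\in\{0,1\}$. Let the integer $q\ge1$ satisfy $\mu a^{q-1}\ge4$. Every controller with $M_\mathrm{c}<\mathrm{pw}(G)/(q\lceil\log_2M_\mathrm{s}\rceil)$ fails.

*Proof.* Part (a) follows from Lemmas 3 and 4.

**(b), Step 1: The system.** Take the shift register $f(x,u)=(u,x^1,\dots,x^{n-1})$ with $h_i=\pm2x_j^l$. For each $i$, the signal $\theta(t)$ chooses the sign, the system $j\in\mathcal N_i$ and the entry $l$. Both assumptions hold, with $\delta=\infty$.

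One disturbance gives the first entry of every $x_i(1)$ modulus at least $\hat w$. *Mark* these entries, and let marks shift with their entries. Whenever a member of $\mathcal N_i$ holds a marked entry, $\theta$ feeds that entry to $i$, with the sign that agrees with the stored input of $i$. If $i$ is then not selected, mark its new first entry.

The new entry is at least twice as large in modulus as its source, and entries remain for $n$ steps. By induction, a marked entry that appears at time $t$ has modulus at least $2^{(t-1)/n}\hat w$. So it suffices to show that marks never die out.

**(b), Step 2: Counting slots.** Let $\mathcal C(t)$ be the set of systems without marks, so that $\mathcal C(1)=\emptyset$. By construction,

$$i\notin\mathcal S(t)\ \text{ and }\ \mathcal N_i\not\subseteq\mathcal C(t)\quad\Longrightarrow\quad i\notin\mathcal C(t')\ \text{ for } t<t'\le t+n. \tag{9}$$

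Call $t$ *quiet* if $\partial\mathcal C(t)\subseteq\mathcal S(t)$. At any other time, some system leaves $\mathcal C$ for at least $n$ steps. Among $n=M_\mathrm{s}+1$ consecutive times these systems are distinct, so one of the times is quiet.

For consecutive quiet times $t<t'$, we thus have $t'\le t+n$. Then (9) gives $\mathcal C(t')\setminus\mathcal C(t)\subseteq\mathcal S(t)$, and hence

$$|\partial\mathcal C(t)|+|\mathcal C(t')\setminus\mathcal C(t)|\le M_\mathrm{c}.$$

Times with $\mathcal C=\emptyset$ or $\mathcal C=\mathcal V$ are quiet. If the marks died out, Lemma 6 would give $\mathrm{pw}(G)<M_\mathrm{c}$, a contradiction.

**(c).** Activate couplings only at times $kq$, and call $i$ hot if $|x_i(kq)|\ge2^ky_0$. As before, all systems can be made hot at stage 1. Suppose $\mathcal N_i$ has a hot member $j$. Choosing $\theta_{ij}$ as in Lemma 5 makes $i$ hot at the next stage, unless $i$ is selected during $\mathcal T_k$. Selecting $j$ comes too late, because $H=0$.

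Take $\mathcal I\subseteq\mathcal V$ with $|\mathcal I|\ge2$, and form boundaries in the subgraph it induces. If $\mathcal I\setminus\mathcal C$ is hot, then all but $qM_\mathrm{c}$ members of $(\mathcal I\setminus\mathcal C)\cup\partial\mathcal C$ are hot at the next stage. If every $\mathcal C\subset\mathcal I$ of size $\lfloor|\mathcal I|/2\rfloor$ had $|\partial\mathcal C|\ge qM_\mathrm{c}$, at least half of $\mathcal I$ would be hot at every stage.

So, unless the controller fails, every such $\mathcal I$ has a half $\mathcal C$ with $|\partial\mathcal C|<qM_\mathrm{c}$. Starting with $\mathcal I=\mathcal V$, list $\mathcal C$ before $\mathcal I\setminus\mathcal C$ and order both halves recursively. Each level adds fewer than $qM_\mathrm{c}$ systems to the boundary of a prefix. Hence $\mathrm{pw}(G)\le qM_\mathrm{c}\lceil\log_2M_\mathrm{s}\rceil$. ∎

## VI. EXAMPLES

**Point masses.** Take one discrete double integrator per axis, and let the position errors of neighbors act as a force with gain $\mu\neq0$. Then $KA^kB=\mu kI$, so Assumption 3 holds. A swarm in three dimensions needs $\Theta(M_\mathrm{s}^{2/3})$ slots with event-triggering and $\Theta(M_\mathrm{s})$ with time-triggering, however small $\mu$ is.

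**Fixed topologies.** In the worst case of Theorem 3, independent systems and acyclic cascades need one slot. A bidirectional platoon needs two, whatever its length. An $\ell\times\ell$ mesh with $\ell\ge2$ has pathwidth $\ell$ (see [12]) and needs $\ell+1$.

**Serving the largest errors.** The priority rule of [1] cannot replace SWEEP in Theorem 1. Take (7) with $A=a>1$, $B=1$ and $K=\mu\in(0,1]$, and use our MPC with $N=1$. All predicted successor states vanish, so the priorities are $|x_i(t)|$. Ties are broken by index.

Form $M=\lfloor M_\mathrm{s}/2\rfloor\ge M_\mathrm{c}$ distant pairs. After the initial round-robin phase of [1], disturb one member of each pair once. Let a pair make contact exactly when its nonzero member is selected. The error then passes to the partner and is multiplied by $\mu$. Otherwise it is multiplied by $a$. The product of the $M$ error magnitudes changes by the factor $\mu^{M_\mathrm{c}}a^{M-M_\mathrm{c}}$ per step. The controller fails whenever $M_\mathrm{c}<M\ln a/\ln(a/\mu)$.

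**Unmatched couplings.** The matching condition cannot simply be dropped. Let $H=0$, $a>1$ and $0<\mu\le1$, and delay the input:

$$\xi_i(t+1)=a\xi_i+\zeta_i+\mu\sum_{j\in\mathcal N_i(t)\setminus\{i\}}\xi_j+w_i,\qquad \zeta_i(t+1)=u_i.$$

The feedback $u_i=-a(a\xi_i+\zeta_i)$ makes each uncoupled loop nilpotent. For small $\mu$, it gives input-to-state stability with $M_\mathrm{s}$ slots. Yet every controller needs $\Omega(M_\mathrm{s})$ slots.

To see this, form $M=\lfloor M_\mathrm{s}/3\rfloor$ distant triangles with sides close to $r$, so that any contact pattern is reachable in one step. Disturb each triangle once. Use blocks of $q$ steps with $\mu a^{q-1}\ge4$. At the start of a block, let $Y$ be the largest $|\xi|$ in a triangle, attained by system $j$.

Since $\xi_i(t+1)$ does not depend on $u_i(t)$, one contact decision passes an error on with factor at least $\mu/2$, whatever is selected. The adversary passes it back and forth between $j$ and a second member. In the first step, it also decides on a contact between $j$ and the third member, as in Lemma 5.

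Over the block, $Y$ is multiplied by at least $(\mu/2)^q$. It is multiplied by at least 2 if no member is selected. The product over all triangles therefore gains a factor of at least $2^{M-qM_\mathrm{c}}(\mu/2)^{q^2M_\mathrm{c}}$. This exceeds one when $M_\mathrm{c}/M$ is below a positive constant.

## VII. CONCLUSION

For matched couplings that are not known far in advance, the geometry of the interconnection sets the required number of slots. Generic swarms of controllable, unstable linear systems need $\Theta(M_\mathrm{s}^{1-1/d})$ slots with event-triggering and $\Theta(M_\mathrm{s})$ with any fixed schedule. The upper bound also holds for locally controllable nonlinear systems with constraints. On fixed graphs without preview, the worst-case requirement is exactly the pathwidth plus one.

The guarantees for constrained systems are local, and a selected system must be able to cancel its coupling. As in [1], we count served systems, and our lower bounds do not count arithmetic operations. The constant in (4) is far too large for present swarms, so Theorem 1 should be read as a scaling law. Sharp constants remain open, as does the question of which unmatched couplings admit a sublinear number of slots.
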